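# Many Samples for the Price of One: Efficient Compression Is Not Additive under Cryptographic and Complexity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless compression with generative models handles an i.i.d. dataset by fitting a model to single examples and coding each example at its model codelength. This loses essentially nothing when computation is free. We show that it can lose almost everything when the encoder and decoder must be efficient. Assume indistinguishability obfuscation, one-way permutations, and that the polynomial hierarchy does not collapse. For every constant $t$ we construct distributions on $\{0,1\}^d$, for infinitely many $d$ and sampled by non-uniform polynomial-size circuits, such that every polynomial-size code needs about $d$ bits for one sample, while $t$ independent samples can be coded efficiently in about $d$ bits in total. The lower bound allows free auxiliary bits, and it covers flows, variational autoencoders and autoregressive models. The factor $t$ is the largest possible, and it is attained by a discrete flow with two coupling layers acting across the batch. Under the same assumptions there is a source that no constant block length compresses by a constant fraction, but that slowly growing blocks compress at vanishing rate. With subexponential security and the decisional Diffie–Hellman assumption, $t$ can be a fixed power of $d$.

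## 1 Introduction

Likelihood-based compression has two steps: train a model of one datapoint, then turn it into a code. Arithmetic coding carries out the second step for autoregressive models, and bits-back coding does so for latent variable models [2, 3]. Ho, Lohn and Abbeel [1] extended it to flows with local bits-back coding. Their coder borrows a large supply of auxiliary bits, whose cost is spread over a long sequence of datapoints. What such methods minimize is therefore the cost per sample of a long i.i.d. sequence, and they minimize it by improving a model of a single sample.

But it is not clear that a model of a single sample can reach the best cost per sample. Entropy is additive over independent samples, so it can if computation is free. The best cross entropy of efficient autoregressive models is additive too, as we recall in Section 4. For general efficient codes one would like a similar theorem, saying that the only benefit of a long sequence is to pay off auxiliary bits and other start-up costs. This would justify the per-example likelihood, or a variational bound on it, as the objective for efficient compression.

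We show that there is no such theorem, assuming indistinguishability obfuscation, one-way permutations and a non-collapsing polynomial hierarchy. For every constant $t$ we give an efficiently samplable source on which one sample is essentially incompressible, even with bits-back coding, and $t$ independent samples cost essentially the same as one. Replacing single samples by blocks of any constant size does not repair the situation. Stronger cryptographic assumptions make the gap polynomial in the dimension. Our sources are artificial, are sampled by non-uniform circuits, and exist in infinitely many dimensions.

The code is simple. A datapoint has a short header and a long payload. The encoder sends the headers and the sum of the payloads. The headers contain obfuscated programs that separate a correct sum into its terms and reject everything else.

The difficulty lies in the lower bound. One usually proves incompressibility by showing that a source looks like a source of high entropy. That property passes to independent copies, so our source cannot have it. We instead make the source depend on a list of unsatisfiable formulas. If any one formula were satisfiable, one type of datapoint would look random. A good code for that type is thus a refutation of one formula given that the others are unsatisfiable. A covering argument shows that such refutations cannot always exist.

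## 2 Preliminaries

Logarithms are base 2, and *efficient* means computed by circuits of polynomial size. A *source* is a sequence of distributions $p_d$ on $\{0,1\}^d$, with $d$ ranging over an infinite set.

**Codes and models** A *length function* is a circuit $L(x;r)$ with uniformly random input $r$ and values in $\mathbb Z\cup\{\infty\}$ that satisfies Kraft's inequality on average:

$$\sum_x \mathbb E_r\, 2^{-L(x;r)}\le 1. \tag{1}$$

A *model class* is a set of length functions, on inputs of any length, whose membership problem is decidable in polynomial time. Each of the following templates yields a length function whatever circuits are placed in it.

- *Bits-back codes.* An encoder maps $x$, uniform auxiliary bits $a$ and shared random bits to a message of at most $S$ bits. A decoder tries to recover $(x,a)$. Let $L=|\text{message}|-|a|+\lceil\log(S+1)\rceil$ if it succeeds, and $L=\infty$ otherwise. For fixed shared bits, successful pairs have distinct messages, and $\sum 2^{-|\text{message}|}\le S+1$. This gives (1). Ordinary codes are included, and so is any polynomial-size implementation of local bits-back coding.
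- *Autoregressive models*, in any fixed coordinate order, with $L=\lceil-\log p(x)\rceil$.
- *Latent variable models* whose joint $p(x,z)$ and posterior approximation $q(z|x)$ are discrete and autoregressive, with $L=\lceil\log q(z|x)-\log p(x,z)\rceil$ and $z\sim q$.
- *Discrete flows with dequantization or augmentation*, with $L=\lceil\log q(u|x)-\log p(f(x,u))\rceil$ for autoregressive $p,q$ and $u\sim q$. We set $L=\infty$ if the supplied inverse of $f$ fails to return $(x,u)$.

The union of these four families is a model class. Our lower bounds hold for any model class fixed in advance, and the reader may keep this one in mind.

We use two consequences of (1). If $Y$ has min-entropy at least $\kappa$, then for every $\lambda$,

$$\Pr[L(Y;r)\le\kappa-\lambda]\le\sum_x 2^{-\kappa}\,\mathbb E_r 2^{\kappa-\lambda-L(x;r)}\le 2^{-\lambda}. \tag{2}$$

Also $\Pr_r[L(x;r)\le -i]\le 2^{-i}$ for every $x$. Hence, for any input distribution and any $a\ge0$,

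$$\mathbb E L\ge a\Pr[L>a]-1. \tag{3}$$

**Pseudoentropy** Let $\lambda$ be a security parameter. Two sequences of distributions are *indistinguishable* if every polynomial-size circuit tells them apart with advantage $\lambda^{-\omega(1)}$. A sequence has *pseudoentropy* $\kappa$ if it is indistinguishable from one with min-entropy at least $\kappa$ [7]. Pseudoentropies of a constant number of independent variables add, since the variables can be replaced one at a time.

**Assumptions** Our main theorem uses the following.

- **(A1)** Indistinguishability obfuscation and one-way permutations exist, secure against polynomial-size circuits.
- **(A2)** $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathsf{poly}$. This holds unless the polynomial hierarchy collapses [19].

An indistinguishability obfuscator [14, 15] is a randomized polynomial-time map $\mathcal O$ on circuits. For every choice of coins, $\mathcal O(C)$ computes the same function as $C$. If two circuits have equal size and compute the same function, their obfuscations are indistinguishable. Assumption (A1) supplies three further tools.

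1. An injective pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ [18].
2. A puncturable pseudorandom function $F_K$ (see [17]). A key punctured at $b$ evaluates $F_K$ at all other points, and given this key $F_K(b)$ is indistinguishable from uniform.
3. Non-interactive witness-indistinguishable proofs (NIWIs) for $\mathsf{NP}$ [16]. These need no setup. Honest proofs are always accepted, false statements have no accepted proof, and proofs of one statement made from two different witnesses are indistinguishable.

Circuits that replace one another in a proof are padded to a common size before obfuscation. Since distinguishers are non-uniform, each step of a proof may fix the random variables that it does not change.

## 3 Coding across independent samples

Our goal is the following theorem. Write

$$\mu_k(n)=k\bigl(1-(1-1/k)^n\bigr)$$

for the expected number of distinct values among $n$ uniform draws from $[k]=\{1,\dots,k\}$.

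**Theorem 1.** *Assume (A1) and (A2). Fix a model class $\mathcal K$, integers $k,t\ge1$ and $\varepsilon>0$. There is a source $(p_d)$, sampled by circuits of size $d^2$, such that the following hold for $n$ independent samples, for each $1\le n\le t$.*

*(a) A lossless prefix code with no auxiliary bits, whose encoder and decoder have size $d^2$, has expected length at most $(\mu_k(n)+\varepsilon)d$.*

*(b) For every constant $c$ and all large $d$, every $L\in\mathcal K$ of size at most $d^c$ has expected value at least $(\mu_k(n)-\varepsilon)d$.*

For $k=1$ we have $\mu_k(n)=1$, so one sample and $t$ samples both cost about $d$ bits. No larger gap is possible. Fixing $t-1$ inputs of a block code at their best values gives a code for one sample with no greater expected length.

Section 3.2 builds the datapoints and the code. Section 3.3 proves a pseudoentropy bound when exactly one formula is satisfiable. Section 3.4 transfers it to a coding lower bound when none is, and Section 3.5 combines the pieces.

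### 3.2 Sums that can be separated

Fix a constant $N$ and formulas $\psi_1,\dots,\psi_N$ of size $\mathrm{poly}(\lambda)$ in $\lambda$ variables. A datapoint has a *type* $j\in[N]$.

**Payloads** A *seed* is a pair $s=(K,K')$ of keys. It generates a payload $y(s)$ consisting of $B$ blocks,

$$y_b(s)=(\tau_b,u_b)=\bigl(F_K(b),F_{K'}(b)\bigr)\in\mathbb F^{\ell_0}\times\mathbb F^{\ell_1},\qquad b\in[B].$$

Put $\kappa=B\ell_1\log|\mathbb F|$. In this section $\mathbb F=\mathbb F_2$, $\ell_0=\lambda$ and $\ell_1=\lambda^2$, so $\kappa$ is a $1-o(1)$ fraction of the payload length.

The polynomial $B=B(\lambda)$ is chosen last. We write $b$ and $B$ with $\lambda$ bits, so the sizes of the circuits below do not depend on this choice. All circuits return $\bot$ on malformed inputs, including $b\notin[B]$.

**Headers** A header of type $j$ is a triple $(j,P,\pi)$. It is *genuine with seed $s$* if $P=\mathcal O(C_{j,s};r)$ for some coins $r$. It is *accepted* if the NIWI verifier accepts $\pi$ for the statement

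$$\text{“}P=\mathcal O(C_{j,s};r)\text{ for some }s,r,\quad\text{or}\quad\psi_j\text{ is satisfiable.”} \tag{4}$$

The circuit $C_{j,s}$ is defined by induction on $j$ and has two modes.

> **Open**$(\alpha)$. Return $s$ if the assignment $\alpha$ satisfies some $\psi_i$ with $i>j$. Otherwise return $\bot$.
>
> **Peel**$(b,z,H)$.
> 1. Return $\bot$ unless $H$ is a possibly empty list of accepted headers with strictly decreasing types, all below $j$.
> 2. Put $z'=z-y_b(s)$.
> 3. If $H$ is empty, test whether $z'=0$. Otherwise let $P$ be the program in the first header, let $H'$ be the rest of the list, and test whether $P.\mathrm{Peel}(b,z',H')\ne\bot$.
> 4. Return $y_b(s)$ if the test passes, and $\bot$ otherwise.

The value $z'$ would reveal a payload block, so the lower program is run on it inside the obfuscation. Sizes grow polynomially from one type to the next. Since $N$ is constant, all headers can be padded to one length $h=\mathrm{poly}(\lambda)$.

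To sample a datapoint of type $j$, draw $s$ and $r$, compute $P=\mathcal O(C_{j,s};r)$, prove (4) with witness $(s,r)$, and output the header followed by $y(s)$.

**Lemma 2.** *Suppose that $H$ passes step 1 and that its headers are genuine with seeds $s_1,\dots,s_m$. Then $C_{j,s}.\mathrm{Peel}(b,z,H)$ returns $y_b(s)$ if $z=y_b(s)+\sum_a y_b(s_a)$, and returns $\bot$ otherwise.*

*Proof.* This is the definition when $m=0$. For $m>0$, the first program computes the same function as its underlying circuit. By induction the test passes exactly when $z'=\sum_a y_b(s_a)$. ∎

By Lemma 2, the following code is correct whatever the formulas are.

> **Algorithm 1** Coding datapoints of distinct types $j_1>\dots>j_m$
>
> *Encode.* Send the headers $H_1,\dots,H_m$ and the sum $z$ of the payloads.
>
> *Decode.* For each $b\in[B]$, and for $a=1,\dots,m$:
> 1. $y^{(a)}_b\gets P_a.\mathrm{Peel}\bigl(b,z_b,(H_{a+1},\dots,H_m)\bigr)$, where $P_a$ is the program in $H_a$
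> 2. $z_b\gets z_b-y^{(a)}_b$

As in chained bits-back coding, each datapoint after the first is absorbed into bits that have already been written. Here those bits must come from other datapoints. Theorem 1(b) shows that uniformly random auxiliary bits cannot take their place.

### 3.3 When one formula is satisfiable

We need two facts about obfuscation, both proved in Appendix A. The first is a special case of Zhandry's subspace-hiding obfuscation [20].

**Lemma 3.** *Let $Z$ accept only the zero vector of $\mathbb F_2^{\lambda}\times\mathbb F_2^{\ell_1}$. For a uniform matrix $V\in\mathbb F_2^{\lambda\times\ell_1}$, let $Z_V$ accept the pairs $(\tau,u)$ with $\tau=Vu$. Then $\mathcal O(Z)$ and $\mathcal O(Z_V)$ are indistinguishable.*

**Lemma 4.** *Let $\mathbb F$ be a prime field with at most $2^\lambda$ elements, let $V\in\mathbb F^{\ell_0\times\ell_1}$ be independent of the seed, and let $S_s$ be the circuit $b\mapsto\tau_b-Vu_b$. Then $(V,\mathcal O(S_s),y(s))$ is indistinguishable from a triple whose last component has min-entropy at least $\kappa$.*

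The next lemma is the main step. With a satisfying assignment for $\psi_j$, a program of type $j$ does not need to store its payload, because it can read the payload off any correct sum.

**Lemma 5.** *If $\psi_j$ is the only satisfiable formula among $\psi_1,\dots,\psi_N$, then a datapoint of type $j$ has pseudoentropy $\kappa$.*

*Proof.* Let $\alpha$ satisfy $\psi_j$. For a test circuit $T$, define $C'[T]$ as follows. Its Open mode always returns $\bot$. Its Peel mode performs step 1, obtains $s_a=P_a.\mathrm{Open}(\alpha)$ from each header in $H$, and computes

$$y=z-\sum_a y_b(s_a).$$

It returns $y$ if $T(b,y)$ accepts, and $\bot$ otherwise.

Suppose that $T(b,y)$ accepts exactly when $y=y_b(s)$. We claim that $C'[T]$ and $C_{j,s}$ compute the same function. Their Open modes agree because $\psi_i$ is unsatisfiable for $i>j$. Since $\psi_i$ is also unsatisfiable for $i<j$, every accepted header of a lower type is genuine. Its Open mode therefore returns its seed on input $\alpha$. Lemma 2 now shows that the Peel modes agree.

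We change the distribution of the datapoint in four indistinguishable steps.

1. Prove (4) with the witness $\alpha$. This uses witness indistinguishability. From now on $\pi$ is generated from $P$ and $\alpha$ alone.
2. Let $P=\mathcal O(C'[T])$, where $T(b,y)=\tilde Z(y-y_b(s))$ and $\tilde Z=\mathcal O(Z)$. By the claim, the obfuscated function is unchanged.
3. Let $\tilde Z=\mathcal O(Z_V)$ for a uniform $V$. This uses Lemma 3. Now $T(b,(\tau,u))$ accepts exactly when $\tau-Vu=\tau_b-Vu_b$.
4. Replace $T$ by the equivalent test $\tau-Vu=\tilde S(b)$, where $\tilde S=\mathcal O(S_s)$.

The size of each $C'[T]$ depends only on $\lambda$, the formula sizes and the header sizes of lower types. Hence the padding of $C_{j,s}$ is not circular.

After step 4 the datapoint is an efficient randomized function of $(V,\tilde S,y(s))$, and it contains $y(s)$. Lemma 4 completes the proof. ∎

### 3.4 When no formula is satisfiable

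Lemma 5 applies to one type at a time, and for different types its hypotheses exclude each other. This is unavoidable, since Algorithm 1 prevents two types from both having pseudoentropy $\kappa$ when headers are short. Nevertheless, one list of formulas makes all types hard to code.

We regard $\lambda$-bit strings as formulas in at most $\lambda$ variables. Let $\Phi=(\varphi_\theta)_{\theta\in[M]}$ be a list of $M\le\mathrm{poly}(\lambda)$ such formulas. Consider polynomially many *patterns* $\sigma$. Each has a position $\theta(\sigma)\in[M]$, a number $\kappa(\sigma)$, and a distribution $X(\Phi,\sigma)$ that a polynomial-size circuit samples from the input $(\Phi,\sigma)$.

**Lemma 6.** *Suppose that $X(\Phi,\sigma)$ has pseudoentropy $\kappa(\sigma)$ along every sequence of pairs $(\Phi,\sigma)$ in which $\varphi_{\theta(\sigma)}$ is the only satisfiable entry of $\Phi$. Assume (A2) and fix a model class $\mathcal K$. Then there are lists $\Phi_\lambda$ of unsatisfiable formulas, for an infinite set of $\lambda$, with the following property. For every $c$, all large $\lambda$ in this set, every $\sigma$, and every $L\in\mathcal K$ of size at most $\lambda^c$,*

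$$\Pr\bigl[L(X(\Phi_\lambda,\sigma);r)\le\kappa(\sigma)-\lambda\bigr]<\lambda^{-c}. \tag{5}$$

*Proof.* Fix $c$, and write $\rho(\Phi,\sigma,L)$ for the probability in (5). Call $(\sigma,L)$ a *$c$-certificate* for $\Phi$ at position $\theta(\sigma)$ if $L\in\mathcal K$ has size at most $\lambda^c$ and $\rho\ge\lambda^{-c}$.

*Soundness.* For all large $\lambda$, if $\varphi_{\theta(\sigma)}$ is the only satisfiable entry, then $\rho<\lambda^{-c}/2$ for every such $L$. Otherwise an infinite sequence of counterexamples would, by (2), give a distinguisher contradicting the pseudoentropy hypothesis.

*Covering.* Suppose, for a contradiction, that for all large $\lambda$ every list of unsatisfiable formulas has a $c$-certificate. A *context* is a position $\theta$ together with unsatisfiable formulas for all other positions. It *covers* $\varphi$ if inserting $\varphi$ at $\theta$ gives a list with a certificate at position $\theta$.

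Let $U$ be any nonempty set of unsatisfiable formulas, and draw $\Phi$ uniformly from $U^M$. Some position has a certificate with probability at least $1/M$. Fixing the other entries by averaging gives a context that covers a $1/M$ fraction of $U$. Start with all unsatisfiable formulas and repeatedly remove the covered ones. Since $2^\lambda(1-1/M)^{M(\lambda+1)}<1$, at most $M(\lambda+1)$ contexts cover all of them.

*Verification.* Give these contexts as advice to a nondeterministic verifier. On input $\varphi$ it guesses a context, a pattern whose position is that of the context, and a circuit $L$ of size at most $\lambda^c$. It checks that $L\in\mathcal K$, inserts $\varphi$, estimates $\rho$ by sampling, and accepts if the estimate is at least $\frac34\lambda^{-c}$.

There are $2^{\mathrm{poly}(\lambda)}$ inputs and guesses. By Hoeffding's inequality and a union bound, one polynomial-length string of coins makes all estimates accurate to within $\lambda^{-c}/5$. Add it to the advice. Every unsatisfiable $\varphi$ is then accepted. A satisfiable $\varphi$ is the only satisfiable entry of the resulting list, so it is rejected by soundness. Thus unsatisfiability is in $\mathsf{NP}/\mathsf{poly}$, contrary to (A2).

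It follows that for each integer $c$, infinitely many $\lambda$ admit a list of unsatisfiable formulas with no $c$-certificate. Choose such lengths $\lambda_1<\lambda_2<\cdots$, one for each $c$. A $c$-certificate is also a $c'$-certificate for all $c'\ge c$, so the chosen lists satisfy (5). ∎

### 3.5 Proof of Theorem 1

Choose a constant $N\ge 2t^2/\varepsilon$. Index the $M=N^k$ formulas of $\Phi$ by the functions $\theta:[k]\to[N]$. For each *label* $\gamma\in[k]$ put

$$\psi^\gamma_j=\bigvee_{\theta:\ \theta(\gamma)=j}\varphi_\theta,\qquad j\in[N].$$

The source draws $(\gamma,j)$ uniformly, samples a datapoint of type $j$ for the formulas $\psi^\gamma_1,\dots,\psi^\gamma_N$, and records $\gamma$ in the header. Counting the label in $h$, the dimension is $d=h+B(\lambda+\lambda^2)$.

*The code.* Call a sample a *repeat* if an earlier sample has the same label and type. Send all headers, and send the payloads of repeats unchanged. For each label that occurs, send the sum of the remaining payloads with that label, to be decoded by Algorithm 1. The headers determine the layout, so this is a prefix code.

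The expected number of sums is $\mu_k(n)$, and the expected number of repeats is at most $t^2/N$. The expected length is therefore at most

$$1+nh+\bigl(\mu_k(n)+t^2/N\bigr)d. \tag{6}$$

The extra bit flags inputs outside the support on which decoding would fail. These are sent uncompressed.

The sampler, encoder and decoder have size at most $B\lambda^{C}$, where $C$ does not depend on $B$. Enlarge $C$ so that $h\le\lambda^C$, and take $B=\lambda^{C+1}$. Then all sizes are at most $d^2$, while $h=o(d)$ and $\kappa=(1-o(1))d$. After discarding small $\lambda$, (6) gives part (a).

*The lower bound.* A pattern $\sigma$ is a sequence of $n\le t$ label–type pairs, and $X(\Phi,\sigma)$ consists of independent datapoints with these labels and types. Let $m(\sigma)$ be the number of distinct labels, and put $\kappa(\sigma)=m(\sigma)\kappa$. Let $\theta(\sigma)$ send each label in $\sigma$ to the type of its first occurrence, and every other label to $1$.

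Suppose that $\varphi_{\theta}$, for $\theta=\theta(\sigma)$, is the only satisfiable entry of $\Phi$. For each label $\gamma$, the only satisfiable formula $\psi^\gamma_j$ is then the one with $j=\theta(\gamma)$. By Lemma 5, each of the $m(\sigma)$ first occurrences has pseudoentropy $\kappa$. They are independent, so $X(\Phi,\sigma)$ has pseudoentropy $\kappa(\sigma)$.

Lemma 6 therefore applies. Define $p_d$ using its lists $\Phi_\lambda$, along a subsequence on which $d$ increases. Conditioning on the pattern and using (3) and (5), every polynomial-size $L\in\mathcal K$ satisfies

$$\mathbb E L\ge(1-o(1))\bigl(\mu_k(n)\kappa-\lambda\bigr)-1=(\mu_k(n)-o(1))d.$$

This proves part (b). ∎

## 4 Consequences for generative models

We now ask whether some constant block length always suffices, which models can realize the gain, and how large the gain can be.

**Block length** No constant block length suffices.

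**Corollary 7.** *Assume (A1) and (A2), and fix a model class $\mathcal K$. There is an efficiently samplable source with two properties. For every constant $n$, every polynomial-size member of $\mathcal K$ has expected length at least $(1-o(1))nd$ on $n$ samples. For some block length $t(d)\le\log d$, an efficient code uses $o(d)$ bits per sample in expectation.*

*Proof.* For each integer $i$, apply Theorem 1 with $k=i^3$, $t=i^4$ and $\varepsilon=1/i$. For $n\le i$ we have $\mu_k(n)\ge n-n^2/(2k)\ge n-1/i$, while $\mu_k(t)\le t/i$. Keep one dimension $d_i>d_{i-1}$ of this source, large enough that $t\le\log d_i$ and that part (b) holds with $c=i$. The samplers and codes have size $d_i^2$. ∎

**Flows across a batch** For $k=1$ the gain is realized by a discrete flow [5] with two additive coupling layers modulo 2. The first layer replaces the first payload by the sum of all $t$ payloads. The second runs the decoder of Algorithm 1 on the headers and this sum, and subtracts its outputs from the other $t-1$ payloads. It subtracts zero if decoding fails or two types coincide.

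Those $t-1$ payloads become zero except with probability $\eta=t^2/N$. Give each of their bits a $\mathrm{Bernoulli}(\eta)$ prior, and give all other bits a uniform prior. For $\eta\le1/2$, the cross entropy of the whole batch is at most

$$th+d+td\Bigl(\log\tfrac1{1-\eta}+\eta\log\tfrac1\eta\Bigr).$$

If the constant $N$ in Section 3.5 is chosen large enough, this is at most $(1+\varepsilon)d$ for large $d$.

**Autoregressive models across a batch** These gain nothing. Suppose that an autoregressive model, in any fixed coordinate order, has cross entropy $E$ on $t$ independent samples. The coordinates of some sample contribute at most $E/t$. Fixing the other samples at their best values gives an autoregressive model of one sample with cross entropy at most $E/t$.

Take $\mathcal K$ to contain the four families of Section 2. On the source above, every efficient autoregressive model of the batch then needs at least $(1-\varepsilon)td$ bits. So does every efficient flow or latent variable model that is applied to each example separately. The two-layer flow on the batch needs at most $(1+\varepsilon)d$.

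**Polynomial gaps** Nesting the programs restricts Section 3 to a constant number of types. Appendix B replaces the nesting by a chain of algebraic tests of fixed size, under a stronger assumption.

- **(A3)** For some $\delta>0$, at security parameter $\Lambda$ the obfuscator, the puncturable pseudorandom function and the NIWI give circuits of size $2^{\Lambda^\delta}$ advantage at most $2^{-\Lambda^\delta}$. In addition, the decisional Diffie–Hellman assumption holds against polynomial-size circuits in a fixed sequence of groups of $\lambda$-bit prime order, with efficient operations and unique, efficiently recognizable encodings.

**Theorem 8.** *Assume (A1)–(A3), and fix a model class $\mathcal K$. There are a constant $\beta>0$ and an efficiently samplable source on which every polynomial-size member of $\mathcal K$ has expected length at least $(1-o(1))d$ for one sample, while an efficient lossless code has expected length at most $(1+o(1))d$ for $\lfloor d^\beta\rfloor$ independent samples.*

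## 5 Related work

Bits-back coding [2, 3] and its versions for flows [1, 4] use long sequences to pay off auxiliary bits, and aim at a per-example variational bound. Van Dijk and Woodruff [32] use similar chaining to compress points of algebraic tori. Under (A1) and (A2), Theorem 1 shows that long sequences can do much better than any efficient per-example scheme with uniformly random auxiliary bits.

The study of efficient compression goes back to Yao [6] and Goldberg and Sipser [8]; see also [9]. Wee [10] separated incompressibility from pseudoentropy relative to an oracle. Hsiao, Lu and Reyzin [11] separated their conditional versions by attaching zero-knowledge proofs to pseudorandom strings, an idea that our headers also use. Haitner, Mazor and Silbak [12] showed that incompressibility implies next-block pseudoentropy, and that a samplable source incompressible to within two bits of its entropy yields one-way functions. Some cryptographic assumption is thus needed for our results. Mazor, Morgan and Pass [13] showed that autoregressive models are equivalent to order-preserving codes, and that they are weaker than general codes if one-way functions exist.

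We know of no earlier counterexample to the additivity of efficient compression under standard assumptions. The closest in spirit are the counterexamples to parallel repetition for leakage resilience [30, 31], which concern breaking cryptographic schemes from leakage on several keys. Our sum of payloads also resembles an aggregate signature [33], except that anyone can recover its terms.

Several of our tools are borrowed. The alternative witness in (4) is the technique of Feige, Lapidot and Shamir [21]. Taking it to be a witness for a false statement that is hard to refute comes from Kuykendall and Zhandry [22] and Ilango [23]. The Open mode is witness encryption [24]. The covering step of Lemma 6 is the dominating-set argument for selective sets [25, 26]. The appendices use subspace hiding [20], punctured programs [17], input-by-input hybrids [27] and lossy matrices [28, 29]. What is new is a source whose samples decode one another's sum, together with mutually exclusive simulations that give a lower bound for all types at once.

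## 6 Conclusion

Under cryptographic and complexity assumptions, the efficient codelength of independent samples can be as far from additive as possible. For the sources constructed here, no efficient per-example model in the chosen class comes close to what a simple flow achieves on a batch. We do not claim that natural data behave this way. It remains open to obtain uniformly samplable examples and to remove obfuscation. We also do not separate ordinary one-sample codes from bits-back codes with uniformly random auxiliary bits, since our lower bound applies to both.

## A Details on the obfuscation lemmas

**Proof of Lemma 3.** Let $v_1,\dots,v_{\ell_1}$ be the columns of $V$. Let $Z^i$ accept $(\tau,u)$ if $\tau=Vu$ and $u$ is zero after coordinate $i$. It uses only $v_1,\dots,v_i$. The circuit $Z^0$ is equivalent to $Z$, and $Z^{\ell_1}$ is equivalent to $Z_V$, so it suffices to compare $Z^i$ with $Z^{i-1}$.

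The additional inputs accepted by $Z^i$ are those whose last nonzero coordinate of $u$ is $i$ and that satisfy

$$G\Bigl(\tau-\sum_{i'<i}u_{i'}v_{i'}\Bigr)=G(v_i).$$

Here we used that $G$ is injective. Replace $Z^i$ by an equivalent circuit that stores $G(v_i)$ and not $v_i$. By pseudorandomness, replace $G(v_i)$ by a uniform string. Except with probability $2^{-\lambda}$ this string is outside the image of $G$, and then the circuit is equivalent to $Z^{i-1}$. Each step is indistinguishable after obfuscation. ∎

**Proof of Lemma 4.** Fix $V$. For $0\le i\le B$, let experiment $i$ use

$$\tau_b=F_K(b)+Vu_b\quad(b\le i),\qquad \tau_b=F_K(b)\quad(b>i),$$

both in the payload and in the obfuscated circuit. Experiment $0$ is the real one.

To compare experiments $i-1$ and $i$, puncture $K$ at $i$ in each of them and hardwire the circuit's output $\tau_i-Vu_i$. This preserves the function. Next replace $F_K(i)$ by a uniform value. In both experiments $\tau_i$ is now uniform and independent of $K'$ and the punctured key. The circuits can be written identically on all other inputs, so the two distributions coincide.

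In experiment $B$ the circuit computes $b\mapsto F_K(b)$. Replace it by an equivalent circuit that does not contain $K'$. The values $u_1,\dots,u_B$ can now be replaced by independent uniform values. The resulting payload has min-entropy at least $B\ell_1\log|\mathbb F|=\kappa$. ∎

## B Details on polynomial gaps

We prove Theorem 8. Let $g$ generate the group in (A3), of order $q$. For a matrix $A$ over $\mathbb F_q$, write $[A]$ for the matrix with entries $g^{A_{ij}}$. The decisional Diffie–Hellman assumption implies that $[A]$, for a uniform square matrix of polynomial dimension, is indistinguishable from $[av^\top]$ for uniform vectors $a,v$ [29].

We use $N=\lambda$ types and formulas $\psi_1,\dots,\psi_N$. Payloads are as in Section 3.2, with $\mathbb F=\mathbb F_q$, $\ell_0=1$ and $\ell_1=\lambda$. A payload occupies $B(\lambda+1)\lambda$ bits, and $\kappa\ge B\lambda(\lambda-1)$.

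**Locks** Let $Q=([A],[e])$, with $A$ a square matrix and $e$ a vector of dimension $\lambda+1$. Say that $y$ *opens* $Q$ if $Ay=e$, and define

$$Q+y=([A],[e+Ay]),\qquad RQ=([RA],[Re]).$$

The test and both operations are efficient given $Q$ and $y$ or $R$.

Call $Q$ a *lock for $w$* if $A$ is invertible and $e=Aw$. In that case only $w$ opens $Q$, and $Q+y$ is a lock for $w+y$. Moreover, for a uniform invertible $R$, the pair $RQ$ is uniform among all locks for $w$.

**Chains** Let $\mathrm{Open}_{j,s}$ be the Open mode of Section 3.2, as a separate circuit. A *link* of type $j$ from $Q$, for block $b$, is a tuple $(j,W,Q',\pi)$ in which $\pi$ is an accepted proof of the following statement:

> Either there are $s$, $r$ and an invertible $R$ with $W=\mathcal O(\mathrm{Open}_{j,s};r)$ and $Q'=R(Q+y_b(s))$, or $\psi_j$ is satisfiable.

A *chain* for $b$ is a possibly empty sequence of consecutive links with increasing types, starting from $([I],[0])$.

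**Datapoints** A datapoint of type $j$ is $(j,W,P,y(s))$, where $W=\mathcal O(\mathrm{Open}_{j,s};r)$. The program $P$ obfuscates a circuit containing $s$, $r$, $W$ and a fresh key $K''$. Its input includes $b$ and a chain for $b$ with all types below $j$. It verifies the chain, lets $Q$ be the final pair, and runs one of two modes.

> **Extend.** Derive an invertible $R$ and the prover's coins from $F_{K''}(b,Q)$. Return the link $(j,W,R(Q+y_b(s)),\pi)$, with $\pi$ made from the witness $(s,r,R)$.
>
> **Release**$(z)$. Return $y_b(s)$ if $z-y_b(s)$ opens $Q$, and $\bot$ otherwise.

Let $\nu=\mathrm{poly}(\lambda)$ be the bit length of $(b,Q)$. The obfuscation of $P$, the key $K''$ and the NIWI use a security parameter $\Lambda=\mathrm{poly}(\lambda)$ with $\Lambda^\delta\ge\nu+\lambda$. The obfuscation of $W$ uses parameter $\lambda$. The procedure deriving $R$ always returns an invertible matrix, and on uniform coins its output is within statistical distance $2^{-\nu-\lambda}$ of uniform.

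Neither the statements nor the inputs of $F_{K''}$ contain proofs, and no program $P$ is an input to another. So these choices are not circular, and the header length is $h=\mathrm{poly}(\lambda)$, independently of $B$.

**The code** For datapoints of distinct types, send the headers and the sum of the payloads. For each $b$, the decoder calls Extend in increasing order of type, obtaining locks for all partial sums. It then calls Release in decreasing order of type, each time with the current sum and the part of the chain below that type, and subtracts the released block.

Send repeats unchanged, as in Section 3.5. Take $t=\lfloor\lambda^{1/3}\rfloor$ and a polynomial $B\ge\lambda h$. For any number of samples up to $t$, the expected length is at most

$$1+th+(1+t^2/N)d=(1+o(1))d.$$

Since $d\le\mathrm{poly}(\lambda)$, we have $t\ge d^\beta$ for some constant $\beta>0$ and all large $\lambda$.

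**Lemma 9.** *If $\psi_j$ is the only satisfiable formula, then a datapoint of type $j$ in this construction has pseudoentropy $\kappa$.*

*Proof.* Let $\alpha$ satisfy $\psi_j$. Every link of type below $j$ satisfies the first alternative of its statement. Hence the final pair $Q$ of any chain with types below $j$ is a lock for

$$w=\sum_a y_b\bigl(W_a(\alpha)\bigr),$$

where the sum runs over its links.

Draw a uniform invertible matrix $A_0$ and put $Q_b=([A_0],[A_0y_b(s)])$. Define a *simulated* circuit that verifies the chain and computes $w$. Its Release mode returns $z-w$ if this vector opens $Q_b$, and $\bot$ otherwise. This is equivalent to the real Release mode. Its Extend mode derives coins as before and returns $(j,W,R(Q_b+w),\pi)$, with $\pi$ made from the witness $\alpha$.

We first show that $P$ can be replaced by an obfuscation of the simulated circuit. Fix $s$, $r$ and $A_0$, and number the pairs $(b,Q)$ by integers below $2^\nu$. Let $D_i$ use the simulated Extend rule on pairs numbered below $i$ and the real rule on the others. If no valid input has pair number $i$, then $D_i$ and $D_{i+1}$ are equivalent.

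Otherwise $Q$ determines $w$, so under either rule all valid chains with pair number $i$ give the same output. In both $D_i$ and $D_{i+1}$, make three changes:

1. Puncture $K''$ at this pair and hardwire the output.
2. Generate the hardwired output from uniform coins.
3. Make its proof from the witness $\alpha$.

In both cases the output now consists of a nearly uniform lock for $w+y_b(s)$ and a proof made from $\alpha$. Thus $\mathcal O(D_i)$ and $\mathcal O(D_{i+1})$ can be distinguished with advantage only $O(2^{-\nu-\lambda})$. Summing over $i$ gives $O(2^{-\lambda})$.

The simulated circuit does not use $r$. Since $\mathrm{Open}_{j,s}$ always returns $\bot$, we can now replace $W$ everywhere by an obfuscation of the constant circuit $\bot$.

The circuit uses $A_0$ only through $[A_0]$, and a uniform matrix is invertible except with negligible probability. So we can replace $[A_0]$ by $[av^\top]$. Except with probability $1/q$, the first entry of $v$ is nonzero. Then $av^\top=a'(1,-V)$ for a vector $a'$ and a row $V$, both independent of $s$, and

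$$A_0y_b(s)=a'(\tau_b-Vu_b)=a'S_s(b).$$

The circuit is therefore equivalent to one that contains $\mathcal O(S_s)$ in place of $s$. After this last replacement, for fixed $a'$ the datapoint is an efficient randomized function of $(V,\mathcal O(S_s),y(s))$ that contains $y(s)$. Lemma 4 completes the proof. ∎

Finally, apply Lemma 6 with $M=N$ and $\psi_j=\varphi_j$. The patterns are the single types $j$, with $\theta(j)=j$ and $\kappa(j)=\kappa$. Lemma 9 verifies the hypothesis. Let the source be the uniform mixture of the types for the resulting lists of formulas. Since $\kappa=(1-o(1))d$, inequalities (3) and (5) give the lower bound in Theorem 8, and the code above gives the upper bound. ∎
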